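# The Sharp Threshold for Convex Regularization in Multiple Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sparse vectors with partially shared supports are to be recovered from Gaussian measurements by minimizing a convex program. For two tasks with $s$ features each, a fraction $\alpha$ of them shared, Jalali, Ravikumar and Sanghavi stated that their "dirty model" recovers the signed support from $(2-\alpha)s\log p$ samples per task, provided the shared coefficients have nearly equal magnitudes. We remove the restrictions on the magnitudes and on the number of tasks, and we determine the best threshold that *any* convex penalty can achieve. For two tasks and arbitrary magnitudes it is $(2-\alpha)s\log p+\alpha s\log s$. A weighted row norm attains it. The matching lower bound assumes nothing about the penalty except convexity. We also find the exact threshold of the dirty model for any fixed number of tasks, which corrects the original statement when $s$ exceeds $p^{3-2\sqrt2}$.

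## I. Introduction: Motivation and Setup

*Sharing between tasks.* With a standard Gaussian design, the Lasso recovers the signed support of an $s$-sparse vector in $\mathbb R^p$ from $2s\log p$ samples, and not from fewer [2]. When several regressions have features in common, a penalty that couples them may lower this number. The gain depends on the penalty. For two tasks with overlap $\alpha$, the $\ell_1/\ell_\infty$ norm has constant $4-3\alpha$ in place of $2$, so it can lose to the Lasso [3].

*Earlier work.* Jalali, Ravikumar and Sanghavi [1] write the coefficient matrix as a sum of two parts, penalized by the $\ell_1$ and $\ell_1/\ell_\infty$ norms. Their Theorem 3 gives the constant $2-\alpha$ for two tasks whose shared coefficients are nearly tied in magnitude. Their Theorem 4 allows a fraction $\tau$ of untied rows, at an extra cost of $(3-2\sqrt2)\tau\alpha$.

Sharp thresholds for the $\ell_1/\ell_2$ norm are known for any number of tasks [4], [5]. They concern the union of the supports and depend on the magnitudes. Order-optimal results for simultaneous row and entry sparsity appear in [6], [7], and nonconvex dirty models in [8]. Lower bounds for whole classes of convex penalties are known for squared error [9]–[11]. We know of no such bound for support recovery under standard Gaussian designs.

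*Our results.* We ask which convex penalty is best, and find its threshold. Informally, a feature costs $2\log p$ samples for the first task that uses it and $2\log s$ for each further task. A suitably weighted norm spreads this cost over the tasks, whatever the magnitudes. In the worst case over magnitudes, no convex penalty pays less. The lower bound comes from an exchange argument, which moves a coefficient to an empty position while keeping the responses fixed.

Section II gives the model and the method, and Section III the results. Section IV sets up the two main arguments, and Section V completes the proofs.

**Notation.** For a matrix $\Theta$, $\theta_j$ is row $j$, $\theta^{(k)}$ is column $k$, and $\theta_{jk}$ is an entry. The symbol $\circ$ is the entrywise product, $\|\cdot\|$ is the Euclidean or operator norm, and $\bar\Phi$ is the standard Gaussian upper tail. Limits are taken as $p\to\infty$.

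## II. Problem Set-up and Our Method

*Multiple regression.* We observe
$$y^{(k)}=X^{(k)}\bar\theta^{(k)}+w^{(k)},\qquad k\in[r]=\{1,\dots,r\}.$$
The matrices $X^{(k)}\in\mathbb R^{n\times p}$ have $N(0,1)$ entries, the noise has $N(0,\sigma^2)$ entries with $\sigma>0$, and all entries are independent. Let $\theta_{\min}$ be the smallest nonzero magnitude in $\bar\Theta\ne0$.

*Support patterns.* Let $\mathcal U_k$ be the support of column $k$, and put $s=\max_k|\mathcal U_k|$. We assume $n>s$ throughout. Let $A_j\subseteq[r]$ be the support of row $j$, let $p_A$ be the number of rows with support $A$, and let $u$ be the number of nonzero rows. For nonempty $T\subseteq[r]$ define
$$u_T=\#\{j:\emptyset\ne A_j\subseteq T\},\qquad s_T=\sum_{k\in T}|\mathcal U_k|,\qquad N(a,b)=\max_T\frac{a\,u_T+b\,s_T}{|T|}.$$
Our thresholds are
$$n_0=N(2\log p,\,0),\qquad n^*=N\big(2\log(p/u),\,2\log u\big).$$
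Since $u_T\le s_T$ and $u_{[r]}=u$,
$$\frac{2u\log p}{r}\le n_0\le n^*\le 2s\log p.\tag{1}$$

*Convex programs.* A **convex program** means
$$\min_{\Theta}\ \sum_{k=1}^r\ell_k\big(\|y^{(k)}-X^{(k)}\theta^{(k)}\|\big)+\mathcal R(\Theta).\tag{2}$$
Here $\mathcal R:\mathbb R^{p\times r}\to\mathbb R\cup\{\infty\}$ is any closed proper convex function. Each $\ell_k:[0,\infty)\to\mathbb R$ is convex and nondecreasing, with a positive derivative on $(0,\infty)$. These functions are fixed before the data are drawn. The program **succeeds** if some minimizer has the same signs as the true matrix, zeros included.

In the lower bounds the program may depend on $\bar\Theta$ in any way, but the features are **randomly relabeled**: the true matrix is $\Pi\bar\Theta$ for a uniform row permutation $\Pi$. Relabeling changes nothing if $\mathcal R$ is invariant under row permutations.

### A. Our Method

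For $a,b>0$ put
$$H(z)=\sum_{k=1}^r(z_k^2-b)_+,\qquad K=\{z:H(z)\le a\},\qquad \Omega(\theta)=\max_{z\in K}\langle z,\theta\rangle .$$
This is the norm that Obozinski and Bach [12] associate with the set function $a+b|A|$. It is closely related to Owen's reverse Huber penalty [13]. It can be viewed as a dirty model with one component for each set of tasks: $\Omega(\theta)$ is the least value of $\sum_A\sqrt{a+b|A|}\,\|v^A\|$ over decompositions $\theta=\sum_Av^A$ with $v^A$ supported on $A$ [12].

Let $\ell(t)=t^2/(2n\lambda)$ for $t\le n\lambda$, and $\ell(t)=t-n\lambda/2$ otherwise. For weights $d\in(0,1]^r$ we solve
$$\min_\Theta\ \sum_{k=1}^r d_k\,\ell\big(\|y^{(k)}-X^{(k)}\theta^{(k)}\|\big)+\sum_{j=1}^p\Omega(d\circ\theta_j).\tag{3}$$
The weights can be found from the data.

> **Algorithm 1.** Start from $d=(1,\dots,1)$. Solve (3), and let $T$ be the set of tasks whose residual norm exceeds $(1-\epsilon)n\lambda$. If $T$ is empty, output the solution. Otherwise multiply $d_k$ by $e^{-\epsilon/2}$ for each $k\in T$ and repeat.

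## III. Main Results and Their Consequences

Theorem 1 is a finite-sample guarantee for (3). Theorem 2 is a lower bound for every convex program and every coefficient matrix. Theorem 3, the main result, identifies $n^*$ as the sharp threshold. Theorem 4 gives the exact threshold of the dirty model.

*Comparisons.* Take two tasks with $s$ features each, of which $\alpha s$ are shared, and let $\log s/\log p\to\beta$. Then
$$n_0=(2-\alpha)s\log p,\qquad n^*=(2-\alpha)s\log p+\alpha s\log\big((2-\alpha)s\big).$$
The table gives thresholds in units of $s\log p$.

| Method | Magnitudes | Threshold |
|---|---|---|
| Lasso [2] | any | $2$ |
| Dirty model, ratio $\sqrt2$ (Theorem 4) | tied | $(2-\alpha)\max\{1,(3+2\sqrt2)\beta\}$ |
| Dirty model, any ratio (Theorem 4) | one task dominant | at least $2$ |
| Program (3) (Theorem 3) | any | at most $2-\alpha+\alpha\beta$ |
| Every convex program (Theorem 3) | worst case | at least $2-\alpha+\alpha\beta$ |
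| Every convex program (Theorem 2) | every choice | at least $2-\alpha$ |

### A. Sufficient Conditions for Any Number of Tasks

Fix $\epsilon\in(0,1/20]$, $\delta\in(0,1)$, and a number $q$ with $u\le q<p$.

**A1** *Regularizers:* $a=2(1+\epsilon)\log\frac pq$, $\ b=2(1+\epsilon)\log\frac{rq}{\epsilon\delta}$, and $\lambda\ge\frac{2\sigma}{\epsilon\sqrt n}$. Write $L=a+b$.

**A2** *Sample size:* $n\ge N(a,b)/(1-18\epsilon)$ and $n\ge32(s+L)/\epsilon^2$.

**A3** *Signal strength:* $\theta_{\min}\ge3\lambda\sqrt L/\epsilon$.

Let $\varrho$ be the largest ratio of two nonzero magnitudes in a common row, and put $M=\lfloor\epsilon^{-2}r\log(r\varrho^2)\rfloor$.

**Theorem 1.** *Suppose A1–A3 hold.*

*(a) There are deterministic weights $d$, not depending on the order of the rows of $\bar\Theta$, such that with probability at least $1-4\delta$ program (3) has a unique minimizer $\widehat\Theta$, and*
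$$\operatorname{sign}\widehat\Theta=\operatorname{sign}\bar\Theta,\qquad \max_{j,k}|\hat\theta_{jk}-\bar\theta_{jk}|\le3\lambda\sqrt L.\tag{4}$$

*(b) With probability at least $1-4(M+1)^r\delta$, Algorithm 1 solves at most $M+1$ programs and its output satisfies (4).*

**Remark.** The algorithm uses neither the overlaps nor the magnitudes. With the smallest permitted $\lambda$, the error in (4) has order $\sigma\sqrt{L/n}$. The corresponding bound in [1] contains an additional factor $s/\sqrt n$.

### B. Necessary Conditions for Every Convex Penalty

**Theorem 2.** *Fix $c,\epsilon\in(0,1)$. Suppose $r=o(\log p)$, $u\le(1-c)p$ and $n\le(1-\epsilon)n_0$. Then for every $\bar\Theta$, under random relabeling, the success probability tends to zero uniformly over all convex programs.*

For $r=1$ this says that no convex penalty improves on the Lasso threshold $2s\log p$, for any signal.

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and suppose $r\log u=o(\log p)$ and $u/r\to\infty$. There is $C=C(\epsilon)$ such that the following holds for every $\bar\Theta$ with $\theta_{\min}\ge C\sigma\sqrt{\log p/n}$. If $n\ge(1+\epsilon)n_0$, a program of the form (3) succeeds with probability tending to one. If $n\le(1-\epsilon)n_0$, every convex program fails with probability tending to one under random relabeling.*

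### C. The Sharp Threshold

The following condition extends the two-task setting with fixed $\alpha\in(0,1)$.

**C1** *Regular pattern:* $r$ is fixed, $u\to\infty$, and for some constant $c>0$ we have $u\le(1-c)p$ and $p_A\ge cu$ for every nonempty $A\subseteq[r]$.

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and a support pattern satisfying C1. There is $C=C(r,\epsilon)$ such that the following hold.*

**(Success)** *Let $n\ge(1+\epsilon)n^*$. For every $\bar\Theta$ with this pattern and $\theta_{\min}\ge C\sigma\sqrt{\log p/n}$, there is a program of the form (3) that, with probability tending to one, has a unique minimizer, with the correct signs and entrywise error at most $C\sigma\sqrt{\log p/n}$. If $\varrho\le p^{O(1)}$, Algorithm 1 achieves the same.*

**(Failure)** *Let $n\le(1-\epsilon)n^*$. For every $\theta_0>0$ there is a matrix $\bar\Theta$ with this pattern and nonzero entries in $[\theta_0,C\theta_0]$ for which, under random relabeling, the success probability tends to zero uniformly over all convex programs.*

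**Remark.** The lower bounds concern the support of the minimizer itself. They do not cover thresholded, multi-stage or nonconvex estimators. When $\log u$ is comparable to $\log p$, the threshold $n^*$ is the worst case over magnitudes. For a particular matrix the best threshold lies between $n_0$ and $n^*$, and we do not determine it in general.

### D. Quantifying the Gain over the Dirty Model

The dirty model [1] outputs $B+S$, where $(B,S)$ minimizes
$$\frac1{2n}\sum_k\|y^{(k)}-X^{(k)}(b^{(k)}+s^{(k)})\|^2+\lambda_s\sum_j\|s_j\|_1+\lambda_b\sum_j\|b_j\|_\infty .$$
Put $\kappa=\lambda_b/\lambda_s$. Let $P_\kappa$ be the Euclidean projection onto $K_\kappa=\{z:\|z\|_\infty\le1,\ \|z\|_1\le\kappa\}$, and define
$$v_k=\frac{\sigma^2}{\lambda_s^2}+\sum_j\big(P_\kappa(\bar\theta_j/\lambda_s)\big)_k^2,$$
$$n_D=\max\Big\{2\max_kv_k\log p,\ \ \max_{A\subsetneq[r]}\frac{2\log p_A}{(\kappa-|A|)^2}\sum_{k\notin A}v_k\Big\}.$$

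**Theorem 4.** *Assume C1 and $r\ge2$, and fix $\epsilon\in(0,1)$.*

*(a) If $\kappa\le r-1$, the dirty model succeeds with probability zero.*

*(b) Let $\kappa>r-1$. If $n\le(1-\epsilon)n_D$, the success probability tends to zero. If $n\ge(1+\epsilon)n_D$ and $\theta_{\min}\ge C\lambda_s(1+s/\sqrt n)$ for an absolute constant $C$, it tends to one.*

In the following examples we take $\theta_{\min}\ge\lambda_s$ and $\sigma^2/\lambda_s^2=o(s)$.

*Two tasks, tied magnitudes.* For $1<\kappa\le2$ we have $v_k\sim(1-\alpha+\alpha\kappa^2/4)s$. At $\kappa=\sqrt2$ this gives
$$n_D\sim(2-\alpha)\,s\,\max\{\log p,\ (3+2\sqrt2)\log s\}.$$
So the constant in Theorem 3 of [1] is correct for $\beta\le3-2\sqrt2$, and there our Theorem 2 shows that it is optimal among all convex penalties. For larger $\beta$ the success claim of that theorem does not hold. Its proof treats the dual entries at the zero positions of non-shared rows as zero, whereas they are Gaussian.

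The best ratio is $\kappa=\max\{\sqrt2,1+\sqrt\beta\}$, with constant $2(1-\alpha)+\alpha\max\{1,(1+\sqrt\beta)^2/2\}$. For $0<\beta<1$ this lies below the worst-case constant $2-\alpha+\alpha\beta$, but it requires the ties.

*Two tasks, one dominant.* If $|\bar\theta_{j1}|\ge2|\bar\theta_{j2}|$ on the shared rows, then $v_1\ge s$ for every $\kappa>1$. The dirty model then gains nothing over the Lasso, while (3) still has constant at most $2-\alpha+\alpha\beta$.

*Many tasks.* Let $p_A=s\,\alpha^{|A|-1}(1-\alpha)^{r-|A|}$ for nonempty $A$. This models tasks that each use a fraction $\alpha$ of a common pool of features. Here $u_T$ is a convex function of $|T|$ vanishing at zero, so $T=[r]$ attains the maximum, and
$$n^*=2s\Big(\log u+\frac{1-(1-\alpha)^r}{\alpha r}\log\frac pu\Big).$$
In the dirty model each entry of a row with $A_j\neq[r]$ contributes $1$ to $v_k$. Hence $n_D\ge2(1-\alpha^{r-1})s\log p$, for all magnitudes. For $\beta=0$ and large $r$, program (3) needs fewer samples by a factor of about $\alpha r$.

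## IV. Proof Outline

### A. Definitions and Setup

Let $\tilde X_k$ consist of the columns of $X^{(k)}$ on the true support, and put $G_k=\tilde X_k^\top\tilde X_k/n$. We use two standard facts.

1. The largest singular value of $\tilde X_k$ exceeds $\sqrt n+\sqrt s+t$ with probability at most $e^{-t^2/2}$. The same bound holds for the smallest one falling below $\sqrt n-\sqrt s-t$ [15].
2. For $t\ge0$ and $\nu>0$, we have $c_\nu e^{-(1+\nu)t^2/2}\le\bar\Phi(t)\le\frac12e^{-t^2/2}$ with $c_\nu>0$.

As in the primal-dual witness method [1], [2], the **oracle problem** is (2) restricted to matrices that vanish off the true support. Let $\tilde\Theta$ be its minimizer, $\Delta$ its error, and $e_k=w^{(k)}-\tilde X_k\Delta^{(k)}$ its residuals. Let $\psi_k$ be the gradient of $e\mapsto\ell_k(\|e\|)$ at $e_k$, and put
$$z_{jk}=\langle X_j^{(k)},\psi_k\rangle,\qquad\tau_k=\|\psi_k\|,\qquad\zeta_{jk}=z_{jk}/\tau_k .$$

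**Lemma 1.** *Almost surely the oracle problem has at most one minimizer. When it has one:*

*(i) $\tau_k>0$, and $\tilde\Theta$ minimizes (2) if and only if $Z\in\partial\mathcal R(\tilde\Theta)$;*

*(ii) given the noise and the $\tilde X_k$, the off-support $\zeta_{jk}$ are independent $N(0,1)$;*

*(iii) $\sum_{j\in\mathcal U_k}\zeta_{jk}^2\le\|\tilde X_k\|^2$.*

*Proof.* Almost surely $\tilde X_k$ is injective and $w^{(k)}$ has a nonzero component orthogonal to its range. So every feasible residual is nonzero. The loss is differentiable there, with a nonzero gradient parallel to the residual.

The loss is affine on the segment between two minimizers. Its gradient at one end is therefore a subgradient at the other, so the two gradients agree. The direction of $e_k$ and its fixed orthogonal component determine $e_k$, and hence $\tilde\Theta$.

Part (i) is the first-order optimality condition. Part (ii) holds because $\psi_k$ does not depend on the off-support columns. Part (iii) holds because $\psi_k/\tau_k$ is a unit vector. ∎

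In particular, (2) succeeds exactly when $\tilde\Theta$ exists, has the correct signs, and $Z\in\partial\mathcal R(\tilde\Theta)$.

### B. Proof Overview

By Lemma 1(iii), each task has a budget of about $n$ for its squared scores $\zeta_{jk}^2$ on the support.

**Upper bound.** Under the norm $\Omega$, a row with $m$ nonzero entries spends $a+bm$. Let $\theta\ne0$, and let $\eta(\theta)>0$ solve $H(\theta/\eta)=a$. Put
$$\omega_k(\theta)=\max\{b,\ \theta_k^2/\eta(\theta)^2\}\quad\text{if }\theta_k\ne0,\qquad \omega_k(\theta)=0\quad\text{otherwise}.$$
By Lemma 4 in the Appendix, these are the squared entries of any subgradient on the support of $\theta$. They sum to $a+b|\operatorname{supp}\theta|$. The **load** of task $k$ is
$$V_k(d)=\sum_{j\in\mathcal U_k}\omega_k(d\circ\bar\theta_j).$$
We show that (3) succeeds when all loads are below $n$, and that the weights can bring all loads down to about $N(a,b)$.

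**Lower bound.** The next lemma forces the scores on the support to be large, whatever the penalty. Under random relabeling we index rows by their labels in $\bar\Theta$.

Fix a row $i_0$ and a nonempty set $B\subseteq A_{i_0}$. A **twin** is a row of $\bar\Theta$ equal to row $i_0$ with its entries in $B$ set to zero. For a set $Q\subseteq\mathbb R^B$ define the random variable
$$\pi=\mathbb P_{g\sim N(0,I_B)}\Big[\sum_{k\in B}\tau_k(g_k-\zeta_{i_0k})x_k>0\ \text{ for all }x\in Q\Big].$$

**Lemma 2 (Exchange).** *Suppose there are $m$ twins. Under random relabeling, for every convex program and every $\pi_0\in(0,1]$,*
$$\mathbb P\big[\text{success},\ \tilde\theta_{i_0,B}\in Q,\ \pi\ge\pi_0\big]\le\frac3{\pi_0(m+1)}.$$

*Proof.* Condition on the positions of all rows other than $i_0$ and its twins. The remaining positions form a set $J$ of size $m+1$, and the position $i$ of row $i_0$ is uniform on $J$. The true matrix is a fixed matrix $\Theta^0$ with the block $\bar\theta_{i_0,B}$ inserted in row $i$. Call this problem $i$.

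Couple the problems $i\in J$ as follows. They use the same noise, the same design columns on the support of $\Theta^0$, and the same design columns for the inserted block. They then have the same responses. Condition on these common data.

This fixes, for each problem $i$, the oracle solution $\tilde\Theta^i$, its block $x^i\in\mathbb R^B$, the block scores $\zeta^i\in\mathbb R^B$, and $\tau^i$ and $\pi^i$. Let $I$ be the set of $i$ for which $\tilde\Theta^i$ exists, $x^i\in Q$ and $\pi^i\ge\pi_0$.

Let $C^i$ be the set of arrays $g$ of off-support scores for which the resulting dual matrix $Z^i(g)$ lies in $\partial\mathcal R(\tilde\Theta^i)$. By Lemma 1, problem $i$ succeeds with conditional probability at most the standard Gaussian measure of $C^i$.

For distinct $i,j\in I$, write $i\to j$ if some $g\in C^i$ satisfies
$$\langle\tau^i\circ(g_{j,B}-\zeta^i),x\rangle>0\quad\text{for all }x\in Q .$$
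We claim that $i\to j$ and $j\to i$ cannot both hold. Take any $g\in C^i$ and $g'\in C^j$. Let $\Sigma$ be the sum of $(z^i_{lk}-z^j_{lk})(\tilde\theta^i_{lk}-\tilde\theta^j_{lk})$ over the support of $\Theta^0$. Monotonicity of $\partial\mathcal R$ gives
$$0\le\Sigma+\langle\tau^i\circ\zeta^i-\tau^j\circ g'_{i,B},\,x^i\rangle+\langle\tau^j\circ\zeta^j-\tau^i\circ g_{j,B},\,x^j\rangle .$$
The two problems share their responses and their on-support columns. Monotonicity of the gradient of the loss therefore gives
$$0\le\sum_k\langle\psi^i_k-\psi^j_k,\,e^i_k-e^j_k\rangle=-\Sigma-\langle\tau^i\circ\zeta^i-\tau^j\circ\zeta^j,\,x^i-x^j\rangle .$$
Adding the two inequalities yields
$$\langle\tau^i\circ(g_{j,B}-\zeta^i),\,x^j\rangle+\langle\tau^j\circ(g'_{i,B}-\zeta^j),\,x^i\rangle\le0 .$$
Since $x^i,x^j\in Q$, the claim follows.

Let $f_i$ be the number of $j\in I\setminus\{i\}$ with $i\not\to j$. For each such $j$, membership in $C^i$ excludes an event of probability $\pi^i\ge\pi_0$ that depends only on $g_{j,B}$. These events are independent, so $C^i$ has measure at most $e^{-\pi_0f_i}$.

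By the claim, the sum of $f_i$ over any $l$ elements of $I$ is at least $l(l-1)/2$. Hence the $l$-th smallest $f_i$ is at least $(l-1)/2$, and
$$\sum_{i\in I}e^{-\pi_0f_i}\le\sum_{l\ge0}e^{-\pi_0l/2}\le1+\frac2{\pi_0}\le\frac3{\pi_0}.$$
Dividing by $|J|$ completes the proof. ∎

## V. Proofs

### A. Proof of Theorem 1

In this subsection we divide $\psi_k$ and $z^{(k)}$ by $d_k$. Then
$$\psi_k=e_k/\mu_k,\qquad\mu_k=\max\{n\lambda,\|e_k\|\},\qquad\|\psi_k\|\le1,$$
and optimality in (3) reads $z_j\in\partial\Omega(d\circ\tilde\theta_j)$ for all $j$. Minimizers exist because $\Omega$ is a norm. Oracle optimality says that $z_j$ agrees on $A_j$ with some element of $\partial\Omega(d\circ\tilde\theta_j)$.

**Proposition 1.** *Assume A1–A3, fix $d$, and let $T=\{k:\|e_k\|>(1-\epsilon)n\lambda\}$. With probability at least $1-4\delta$:*

*(P1) $\tilde\Theta$ is the unique minimizer of (3).*

*(P2) $|\Delta_{jk}|\le3\lambda\sqrt L$ for all $j$ and all $k\notin T$.*

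*(P3) $\sum_{k\in T}V_k(d)\ge(1-16\epsilon)\,n\,|T|$.*

*Proof.* By A2, outside an event of probability $3re^{-n\epsilon^2/8}\le\delta$, all singular values of all $\tilde X_k$ lie in $[(1-\epsilon)\sqrt n,(1+\epsilon)\sqrt n]$, and $\|w^{(k)}\|\le2\sigma\sqrt n$ for all $k$.

**(P1)** Off the support, $|z_{jk}|\le|\zeta_{jk}|$, and the $\zeta_{jk}$ are independent standard Gaussians. With probability at least $1-rqe^{-b/2}\ge1-\delta$, all off-support entries in nonzero rows have $z_{jk}^2<b$.

For the zero rows put $t=1/(2+2\epsilon)$. For $g\sim N(0,1)$,
$$m:=\mathbb E\big[e^{t(g^2-b)};\,g^2>b\big]\le\frac{e^{-tb}}{\sqrt{1-2t}}=\sqrt{\epsilon(1+\epsilon)}\,\frac{\delta}{rq}\le\frac\delta{2rq}.$$
Hence for a zero row $j$,
$$\mathbb P[H(\zeta_j)\ge a]\le e^{-ta}\,\mathbb E\big[e^{tH(\zeta_j)};H(\zeta_j)>0\big]\le\frac qp\big((1+m)^r-1\big)\le\frac\delta p.$$
So with probability at least $1-\delta$, every zero row has $H(z_j)<a$.

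On these events Lemma 4 shows that $z_j\in\partial\Omega(d\circ\tilde\theta_j)$ for all $j$. Thus $\tilde\Theta$ minimizes (3). The loss is differentiable everywhere, so, as in Lemma 1, every minimizer has the same $Z$. By Lemma 4 and the strict inequalities above, every minimizer vanishes off the support. It therefore equals $\tilde\Theta$.

**(P2)** We use a leave-one-out comparison, a standard device for M-estimators [16]. For a position $(j,k)$ in the support, let $\Theta^-$ solve the oracle problem with the extra constraint $\theta_{jk}=\bar\theta_{jk}$. Denote its residuals and gradients by $e^-_l$ and $\psi^-_l$.

This problem does not involve $X^{(k)}_j$, so $\psi_k^-$ is independent of that column. With probability at least $1-\delta$ we therefore have $|\langle X_j^{(k)},\psi_k^-\rangle|\le\sqrt b$ for all such positions simultaneously.

By optimality there is a matrix $Z^-$ with rows in $\partial\Omega(d\circ\theta_i^-)$ that equals $\langle X_i^{(l)},\psi^-_l\rangle$ at all positions $(i,l)\neq(j,k)$ of the support. Its rows lie in $K$, so $|z^-_{jk}|\le\sqrt L$. Monotonicity of $\partial\Omega$ gives
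$$\sum_ld_l\langle\psi_l-\psi_l^-,\,e_l-e_l^-\rangle\le d_k\big(\langle X_j^{(k)},\psi_k^-\rangle-z^-_{jk}\big)\Delta_{jk}\le2d_k\sqrt L\,|\Delta_{jk}|.$$
Each term on the left is nonnegative, so we may keep only $l=k$.

Put $E=\|e_k-e_k^-\|$, so that $E\ge(1-\epsilon)\sqrt n\,|\Delta_{jk}|$. We may assume $E>0$. If $k\notin T$, the loss is quadratic within distance $\epsilon n\lambda$ of $e_k$. Convexity along the segment from $e_k$ to $e_k^-$ then gives
$$\langle\psi_k-\psi_k^-,\,e_k-e_k^-\rangle\ge E\min\{\epsilon,\ E/(n\lambda)\}.$$
Consequently
$$\min\{\epsilon,\ E/(n\lambda)\}\le\frac{2\sqrt L}{(1-\epsilon)\sqrt n}.$$
The right side is less than $\epsilon$ by A2, so it bounds $E/(n\lambda)$. Thus $|\Delta_{jk}|\le2\lambda\sqrt L/(1-\epsilon)^2\le3\lambda\sqrt L$.

**(P3)** Let $k\in T$. Write $z$ for the restriction of $z^{(k)}$ to $\mathcal U_k$, and put $t=-n\Delta^{(k)}/\mu_k$. Then
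$$\psi_k=\tilde X_kt/n+w^{(k)}/\mu_k,\qquad z=G_kt+\tilde X_k^\top w^{(k)}/\mu_k .$$
We have $\|w^{(k)}\|/\mu_k\le\epsilon$ by A1, and $1-\epsilon<\|\psi_k\|\le1$. It follows that
$$(1-3\epsilon)\sqrt n\le\|t\|\le\tfrac{1+\epsilon}{1-\epsilon}\sqrt n,\qquad\|z-t\|\le4\epsilon\sqrt n,\qquad\|z\|\ge(1-7\epsilon)\sqrt n .$$

Call a support entry *shrunk* if $|\tilde\theta_{jk}|\le|\bar\theta_{jk}|$. At any other entry, $z_j$ and $\Delta_{jk}$ both have the sign of $\tilde\theta_{jk}$. There $t_j$ has the opposite sign, so $|z_j|\le|z_j-t_j|$. Hence
$$\sum_{j:\ (j,k)\text{ shrunk}}z_{jk}^2\ \ge\ \big((1-7\epsilon)^2-16\epsilon^2\big)n\ \ge\ (1-14\epsilon)n.\tag{5}$$

Now fix a nonzero row $j$ of $\bar\Theta$. Write $\omega_k=\omega_k(d\circ\bar\theta_j)$ and $\eta=\eta(d\circ\bar\theta_j)$. We claim that
$$\sum_{k\in T:\ (j,k)\text{ shrunk}}z_{jk}^2\le(1-\epsilon)^{-2}\sum_{k\in T}\omega_k.\tag{6}$$
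Membership in $K$ gives $\sum_{k\in A_j}z_{jk}^2\le a+b|A_j|=\sum_k\omega_k$. By (P2) and A3, $|\tilde\theta_{jk}|\ge(1-\epsilon)|\bar\theta_{jk}|$ for $k\in A_j\setminus T$. There are three cases.

- If $\tilde\theta_j=0$, then $A_j\subseteq T$, and (6) follows.
- If $\eta(d\circ\tilde\theta_j)\ge(1-\epsilon)\eta$, Lemma 4 gives $z_{jk}^2\le(1-\epsilon)^{-2}\omega_k$ at every shrunk entry.
- If $\eta(d\circ\tilde\theta_j)<(1-\epsilon)\eta$, Lemma 4 gives $z_{jk}^2\ge\omega_k$ for $k\in A_j\setminus T$. Subtracting these terms from the row total leaves $\sum_{k\in A_j\cap T}z_{jk}^2\le\sum_{k\in T}\omega_k$.

This proves (6). Summing it over $j$ and using (5) proves (P3). ∎

The next lemma is a potential argument of the kind used for matrix scaling [14].

**Lemma 3 (Balancing).** *Start from $d=(1,\dots,1)$. In one step, choose a nonempty $T$ with $\sum_{k\in T}V_k(d)\ge e^{2\epsilon}N(a,b)|T|$, and multiply $d_k$ by $e^{-\epsilon/2}$ for $k\in T$. At most $M$ steps are possible.*

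*Proof.* Write $N=N(a,b)$ and $x_k=\log d_k^2\le0$. For each nonzero row let $c_j=a+b|A_j|$ and
$$W_j=\Big\{\omega\in[b,\infty)^{A_j}:\sum_k\omega_k=c_j\Big\}.$$
Define the convex function
$$\Psi(x)=\sum_j\ \max_{\omega\in W_j}\ \sum_{k\in A_j}\omega_k\big(x_k+\log\bar\theta_{jk}^2-\log\omega_k\big).$$
The Lagrange conditions show that the $j$-th maximum is attained at $\omega(d\circ\bar\theta_j)$. So the load vector $V(d)$ is a subgradient of $\Psi$ at $x$.

A step does not increase any $\eta(d\circ\bar\theta_j)$. Each load after the step is therefore at least $e^{-\epsilon}$ times its earlier value. The subgradient inequality at the new point shows that $\Psi$ drops by at least $\epsilon e^\epsilon N|T|$. Summing over the steps,
$$\Psi(x)-\Psi(0)\le-e^\epsilon N\|x\|_1 .$$

For a bound in the other direction, note that $\sum_k\omega_k(\log\bar\theta_{jk}^2-\log\omega_k)$ varies by at most $c_j\log(r\varrho^2)$ on $W_j$. Also $\sum_jc_j\le rN$. With $T_t=\{k:x_k<-t\}$,
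$$\sum_j\max_{\omega\in W_j}\langle\omega,x\rangle=\sum_j\Big(a\max_{k\in A_j}x_k+b\sum_{k\in A_j}x_k\Big)=-\int_0^\infty(a\,u_{T_t}+b\,s_{T_t})\,dt\ \ge\ -N\|x\|_1 .$$
Hence
$$\Psi(x)-\Psi(0)\ge-N\|x\|_1-rN\log(r\varrho^2).$$
The two bounds give $\epsilon\|x\|_1\le r\log(r\varrho^2)$. Each step increases $\|x\|_1$ by at least $\epsilon$, which proves the lemma. ∎

*Proof of Theorem 1.* By A2, $(1-16\epsilon)n\ge e^{2\epsilon}N(a,b)$.

For (a), take steps with $T=\{k\}$ as long as some task has $V_k(d)\ge(1-16\epsilon)n$. By Lemma 3 this ends with all loads below $(1-16\epsilon)n$. For these weights (P3) forces $T=\emptyset$. Then (P1), (P2) and A3 give (4).

For (b), apply Proposition 1 to all $(M+1)^r$ vectors with $d_k\in\{e^{-\epsilon m/2}:0\le m\le M\}$. By (P1) and (P3), every update that Algorithm 1 makes from one of these vectors is a step as in Lemma 3. So the algorithm stays in this grid and stops after at most $M$ updates. At that point $T=\emptyset$, and (4) follows as before. ∎

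### B. Proof of Theorem 2

Put $\nu=\epsilon/6$, and let $T$ attain the maximum defining $n_0$. For a row $j$ counted by $u_T$, apply Lemma 2 with $B=A_j$ and with $Q$ the open orthant containing $\bar\theta_{j,B}$. The twins are the zero rows, and there are at least $cp$ of them.

If $\|\zeta_{j,B}\|^2\le2(1-2\nu)\log p$, then
$$\pi\ge\prod_{k\in B}\bar\Phi(|\zeta_{jk}|)\ge c_\nu^{\,r}\,p^{-(1+\nu)(1-2\nu)}\ge p^{-1+\nu-o(1)}.$$
So the probability that the program succeeds and row $j$ has scores this small is at most $p^{-\nu+o(1)}$.

By Markov's inequality, outside an event of probability $o(1)$, success implies that at most $\nu u_T$ of these rows have small scores. Lemma 1(iii) then gives
$$(1-3\nu)\,n_0\le\frac1{|T|}\sum_{k\in T}\|\tilde X_k\|^2\le\big(\sqrt n+\sqrt s+O_P(1)\big)^2 .$$
The last step uses $\mathbb E(\|\tilde X_k\|-\sqrt n-\sqrt s)_+^2\le2$ and Minkowski's inequality.

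By (1), $s=o(n_0)$ and $n_0\to\infty$. Since $n\le(1-6\nu)n_0$, the displayed inequality has probability $o(1)$. None of these bounds depends on the program. ∎

*Proof of Corollary 1.* The failure statement is Theorem 2. For success, apply Theorem 1(a) with a small constant $\epsilon_1$ in place of $\epsilon$, and with $q=u$, $\delta=1/u$ and the smallest permitted $\lambda$. Then $b=O(\log u)$, and by (1)
$$N(a,b)\le(1+\epsilon_1)n_0+bs=(1+\epsilon_1+o(1))n_0 .$$
Also $L=O(\log p)$ and $s+L=o(n_0)$. So A1–A3 hold for a suitable $C$. ∎

### C. Proof of Theorem 3

**(Success)** Apply Theorem 1 with a small constant $\epsilon_1$, $q=u$, $\delta=e^{-\sqrt{\log p}}$ and the smallest permitted $\lambda$. By (1),
$$N(a,b)\le(1+\epsilon_1)\Big(n^*+2s\log\frac r{\epsilon_1\delta}\Big)=(1+\epsilon_1+o(1))\,n^* .$$
Also $L=O(\log p)$ and $s+L=o(n^*)$, so A1–A3 hold for a suitable $C$. If $\varrho\le p^{O(1)}$, then $M=O(\log p)$ and $(M+1)^r\delta\to0$.

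**(Failure)** Put $\nu=\epsilon/(20r^2)$. Choose an integer $\Lambda$ and a number $\Gamma>1$, depending only on $r$ and $\nu$, such that
$$\frac{r+r^2}\Lambda+\frac{128r}{\Gamma^2}\le\nu,\qquad r\Gamma^{-1/2}\le\nu .$$
For each nonempty $A$, divide the $p_A$ rows with support $A$ as evenly as possible among the level vectors $l\in\{0,\dots,\Lambda-1\}^A$. Give such a row the entries $\theta_0\Gamma^{l_k}$ for $k\in A$. By C1, each row type occurs at least $c'u$ times, for a constant $c'>0$. Put
$$t_0=(1-4\nu)\sqrt{2\log p},\qquad t_1=(1-4\nu)\sqrt{2\log u}.$$
Fix any sequence of convex programs. Below, "on success" means on the success event, apart from an event of probability $o(1)$.

*Step 1: almost every entry has a large score.* Apply Lemma 2 to a support entry $(j,k)$, with $B=\{k\}$ and $Q=(0,\infty)$. Then $\pi=\bar\Phi(\zeta_{jk})$, and there are at least $\min\{c,c'\}u$ twins. Since $u\bar\Phi(t_1)\to\infty$, Markov's inequality shows that on success all but $o(u)$ support entries have $\zeta_{jk}>t_1$.

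A row with a single nonzero entry has at least $cp$ twins. So on success all but $o(u)$ such rows have $\zeta_{jk}>t_0$.

If $n=O(u)$ along a subsequence, Lemma 1(iii) now rules out success there, because $t_1\to\infty$. We may therefore assume $n/u\to\infty$.

*Step 2: most rows are estimated accurately.* Fix $k$. Let $\zeta$ be the vector of scores on $\mathcal U_k$, and put $t=-n\Delta^{(k)}/\|e_k\|$. Then
$$\zeta=G_kt+\tilde X_k^\top w^{(k)}/\|e_k\| .$$
The norm $\|e_k\|$ is at least that of the component of $w^{(k)}$ orthogonal to the range of $\tilde X_k$, which is $(1+o_P(1))\sigma\sqrt n$. Moreover,
$$\|\tilde X_k^\top w^{(k)}\|=O_P(\sigma\sqrt{nu}),\qquad\|G_k-I\|=O_P(\sqrt{u/n}),\qquad\|\zeta\|\le(1+o_P(1))\sqrt n .$$
Hence $\|t\|\le2\sqrt n$ with probability tending to one, and $\|\zeta-t\|=O_P(\sqrt u)$.

At least $c'u$ rows have support $\{k\}$ and value $\theta_0$. By Step 1 and the bound on $\|\zeta-t\|$, on success one of them has $t_j\ge t_0/2$. Its estimate is positive, so
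$$\theta_0>-\Delta_{jk}=\|e_k\|\,t_j/n\ge\|e_k\|\,t_0/(2n).$$
Using $t_0^2\ge\log p$ and $n\le2u\log p$, we get
$$\|\Delta^{(k)}\|^2=\|e_k\|^2\|t\|^2/n^2\le16\,\theta_0^2\,n/t_0^2\le32\,\theta_0^2\,u .$$
So at most $128u/\Gamma^2$ entries of column $k$ have level at least $1$ and error larger than half their value.

Call a row *accurate* if $|\Delta_{jk}|\le\bar\theta_{jk}/2$ for all $k\in A_j$. At most $(r/\Lambda+o(1))u$ rows contain an entry of level $0$. Thus on success at most $(r/\Lambda+128r/\Gamma^2+o(1))u$ nonzero rows are inaccurate.

*Step 3: most rows have one score of size $t_0$.* Call a row *separated* if any two of the numbers $\tau_k\bar\theta_{jk}$, $k\in A_j$, differ by a factor of at least $\Gamma^{1/2}$. Whatever $\tau$ is, a given pair of tasks violates this condition for at most one value of the difference of their levels. So at most $(r^2/\Lambda+o(1))u$ rows are not separated.

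Apply Lemma 2 to a nonzero row $j$, with $B=A_j$ and $Q=\prod_{k\in B}[\bar\theta_{jk}/2,\,3\bar\theta_{jk}/2]$. There are at least $cp$ twins. Suppose the row is separated and $\max_{k\in B}|\zeta_{jk}|\le t_0$.

Let $k^*$ maximize $\tau_k\bar\theta_{jk}$, and put $\rho_k=\tau_k\bar\theta_{jk}/(\tau_{k^*}\bar\theta_{jk^*})$. Then $\sum_{k\ne k^*}\rho_k\le\nu$. The event defining $\pi$ holds whenever
$$g_{k^*}>t_0+3\sum_{k\ne k^*}\rho_k(|g_k|+t_0).$$
By Markov's inequality, $\sum_{k\ne k^*}\rho_k|g_k|\le2\nu$ with probability at least $1/2$. Therefore, for large $p$,
$$\pi\ge\tfrac12\bar\Phi\big((1+3\nu)t_0+6\nu\big)\ge p^{-1+\nu}.$$
By Lemma 2 and Markov's inequality, on success only $o(u)$ accurate separated rows have $\max_{k\in A_j}|\zeta_{jk}|\le t_0$.

*Step 4: counting.* On success, all but $2\nu u$ nonzero rows have every on-support score above $t_1$ and at least one above $t_0$. Let $T$ attain the maximum defining $n^*$. Each exceptional row reduces the following count by at most $rt_0^2$, so
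$$\sum_{k\in T}\sum_{j\in\mathcal U_k}\zeta_{jk}^2\ \ge\ t_1^2s_T+(t_0^2-t_1^2)u_T-2\nu u\,rt_0^2\ \ge\ (1-4\nu)^2|T|\,n^*-2r^2\nu\,n^* .$$
The last inequality uses (1). By the choice of $\nu$, the right side is at least $(1-\epsilon/2)|T|n^*$.

By Lemma 1(iii), the left side is at most $(1+o_P(1))|T|n$. This contradicts $n\le(1-\epsilon)n^*$, so the success probability tends to zero. The sequence of programs was arbitrary, so the convergence is uniform. ∎

### D. Proof of Theorem 4

Write $\lambda=\lambda_s$. Minimizing over the decomposition $B+S$ turns the dirty model into a program (2), whose row penalty is $\lambda$ times the support function of $K_\kappa$. Rescale so that
$$z^{(k)}=X^{(k)\top}e_k/(n\lambda),\qquad\tau_k=\|e_k\|/(n\lambda).$$
If $\tilde\Theta$ has the correct signs, oracle optimality gives $\|z_{j,A_j}\|_1=\min\{|A_j|,\kappa\}$.

**(a)** In a row with $|A_j|=r-1$, success forces the remaining dual entry to vanish. By Lemma 1 this has probability zero.

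**(b)** If the oracle signs are correct, then $z_{j,A_j}$ is a sign vector whenever $A_j\ne[r]$. Success is then equivalent to
$$\|z_{j,A_j^c}\|_\infty\le1\quad\text{and}\quad\|z_{j,A_j^c}\|_1\le\kappa-|A_j|\qquad\text{for all }j\text{ with }A_j\neq[r].\tag{7}$$
Correct signs also give $\sum_{j\in\mathcal U_k}z_{jk}^2\ge cu$.

If $n=O(u)$, this bound and Lemma 1(iii) keep $\tau_k$ away from zero, and (7) fails on the zero rows with probability tending to one. Under the hypotheses for success we have $v_k\ge cu$, so $n/u\to\infty$. In both parts we may therefore assume $n/u\to\infty$.

Let $\bar Z$ be $Z$ with its off-support entries set to zero, and put $t^{(k)}=-\Delta^{(k)}/\lambda$. On $\mathcal U_k$,
$$\bar z^{(k)}=G_kt^{(k)}+\tilde X_k^\top w^{(k)}/(n\lambda).\tag{8}$$
Since $\|\bar z^{(k)}\|^2\le s$, this gives $\|\bar z^{(k)}-t^{(k)}\|=o_P(\sqrt u+\sigma/\lambda)$.

Oracle optimality can be written as $\bar z_j=P_\kappa(\bar\theta_j/\lambda+\bar z_j-t_j)$. The projection is nonexpansive, so
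$$\sum_j\|\bar z_j-P_\kappa(\bar\theta_j/\lambda)\|^2=o_P(u+\sigma^2/\lambda^2).$$
Let $w_\perp^{(k)}$ be the component of the noise orthogonal to the range of $\tilde X_k$. Splitting $e_k$ along this range gives, on the event of correct oracle signs,
$$n\tau_k^2=\bar z^{(k)\top}G_k^{-1}\bar z^{(k)}+\frac{\|w^{(k)}_\perp\|^2}{n\lambda^2}=(1+o_P(1))\,v_k .$$

By Lemma 1(ii), the off-support $z_{jk}$ are conditionally independent $N(0,\tau_k^2)$. The norm $\|z_{j,A^c}\|_1$ is the maximum of boundedly many centered Gaussians, each of variance $\sum_{k\notin A}\tau_k^2$. Its maximum over the $p_A\to\infty$ rows with support $A$ is therefore
$$(1+o_P(1))\Big(2\log p_A\sum_{k\notin A}v_k/n\Big)^{1/2}.$$
Likewise, the largest off-support $|z_{jk}|$ is $(1+o_P(1))(2\max_kv_k\log p/n)^{1/2}$. So, given correct oracle signs, (7) fails with probability tending to one if $n\le(1-\epsilon)n_D$, and holds with probability tending to one if $n\ge(1+\epsilon)n_D$.

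It remains to verify the oracle signs in the second case. There $\sigma^2/\lambda^2\le n/(2\log p)$. With probability tending to one, the noise term in (8) then has entries at most $2$ in absolute value, so $\|G_kt^{(k)}\|_\infty\le3$. Hence
$$\|t^{(k)}\|_\infty\le3+3\sqrt s\,\|G_k^{-1}-I\|<C(1+s/\sqrt n)$$
with probability tending to one, for an absolute constant $C$. The assumption on $\theta_{\min}$ now gives the correct signs. ∎

## Appendix: Sub-differential of the Row Norm

**Lemma 4.** *We have $\partial\Omega(0)=K$. For $\theta\ne0$, the equation $H(\theta/\eta)=a$ has a unique solution $\eta(\theta)>0$, which is nondecreasing in each $|\theta_k|$. Moreover, $z\in\partial\Omega(\theta)$ if and only if*
$$z_k=\operatorname{sign}(\theta_k)\max\{\sqrt b,\ |\theta_k|/\eta(\theta)\}\quad\text{when }\theta_k\ne0,\qquad|z_k|\le\sqrt b\quad\text{when }\theta_k=0 .$$
*Every such $z$ has $H(z)=a$.*

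*Proof.* The map $\eta\mapsto H(\theta/\eta)$ is continuous and decreases from $\infty$ to $0$, strictly while it is positive. It is nondecreasing in each $|\theta_k|$. This gives the statements about $\eta(\theta)$.

The set $\partial\Omega(\theta)$ consists of the maximizers of $\langle z,\theta\rangle$ over $K$, which is all of $K$ when $\theta=0$. Since $H(0)<a$, Lagrange multipliers apply. For $\theta\ne0$, a point $z$ is a maximizer if and only if $H(z)=a$ and $\theta\in\frac\eta2\partial H(z)$ for some $\eta>0$.

The sub-differential of $\frac12(t^2-b)_+$ is $\{0\}$ for $|t|<\sqrt b$, is $\operatorname{sign}(t)[0,\sqrt b]$ for $|t|=\sqrt b$, and is $\{t\}$ for $|t|>\sqrt b$. This gives the stated form of $z$, with $\eta$ in place of $\eta(\theta)$. For such $z$ we have $H(z)=H(\theta/\eta)$, so $\eta=\eta(\theta)$. ∎
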